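\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}

\title{The Price of Active Security in Computing the Modulo-Two Sum of a
Doubly Symmetric Binary Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure computation can be cheaper when the data has a known distribution.
Suppose two users hold $n$ samples of a doubly symmetric binary source with
parameter $0<p<1/2$, and a third user is to learn their XOR and nothing else.
Data, Dey, Mishra, and Prabhakaran (2014) showed that allowing a vanishing
probability of error lowers the rate of each link, and of the randomness, from
$1$ to the binary entropy $h(p)$. Their users follow the protocol. We ask how
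much of this saving remains if any one user may deviate from it.

Let $\delta_n$ be the simulation error, in total variation, against a cheating
user who knows only its own data. We show that if $\delta_n=o(1/\sqrt n)$, then
nothing remains: all four rates must be at least $1$, even for interactive,
variable-length protocols which may abort. We also find the exact trade-off when
the rates bound the cost of every honest execution. If the smallest of the four
rates is $R\in(h(p),1)$, the best possible $\delta_n$ is asymptotic to
$\sqrt{2p(1-p)/(\pi n)}\,/\,(h^{-1}(R)-p)$. When the rates bound only the
expected cost, we prove a lower bound at every security level and show that it
is tight on an interval of rates above $h(p)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A protocol for secure multiparty computation is meant to replace a trusted party
who collects the inputs and hands out the answer. A \emph{passive}
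(honest-but-curious) user runs the protocol as written and tries to learn from
what it sees. An \emph{active} user may send whatever it likes. Information
theoretic security against either kind is possible when few enough users are
corrupt~\cite{BGW88,CCD88}. Much less is known about the communication and
randomness this takes.

One problem whose passive cost is known exactly is the secure version of the
problem of K\"orner and Marton~\cite{KM79}. Alice holds a uniform $n$-bit string
$X$, and Bob holds $Y=X\oplus Z$, where $Z$ is independent of $X$ and has
i.i.d.\ Bernoulli($p$) entries. Charlie must learn $Z$. With zero error and
perfect privacy, this takes $n$ bits on each of the three links and $n$ random
bits~\cite{DPP16}. Data, Dey, Mishra, and Prabhakaran~\cite{DDMP14} proved that
with vanishing error all four costs become $nh(p)+o(n)$. In their protocol,
Alice and Bob mask the syndromes of their strings with a common pad, and Charlie
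decodes $Z$ from the sum. They also proved that the level of privacy does not
matter: the optimal rates are the same for zero leakage and for leakage $o(n)$.

In this paper we ask whether this result extends to one active user. There is
reason to hope so, since the uncompressed protocol is perfectly secure against
such a user. Any messages that Alice sends in it amount to a choice of input,
and a trusted party would allow her that choice too. Compression gives her a new
option. She can add noise to $X$ until Charlie's decoder is on the verge of
failing. Whether it fails then depends on Bob's data, which she could not have
arranged with a trusted party.\footnote{This makes the simulation error
(Definition~\ref{def:sec}) of the protocol of~\cite{DDMP14} at least $p$, for
any syndrome of fewer than $n$ bits and any deterministic decoder with error
probability at most $p$. Let $f(e)$ be the probability that $e\oplus Z$ is
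decoded correctly. Then $f(0)\ge1-p$, the average of $f$ is at most $1/2$, and
flipping a bit of $e$ changes $f$ by a factor of at most $(1-p)/p$. So
$p\le f(e)\le1-p$ for some $e$. If Alice uses the input $X\oplus e$, the event
that Charlie outputs $X\oplus e\oplus Y$ is determined by $Z$ and has
probability $f(e)$. With a trusted party this event is independent of $Z$.}
If she later sees Charlie react to a failure, she learns something about $Y$.

We show that this weakness belongs to every protocol which saves on any of the
four rates. It can be reduced to order $1/\sqrt n$ and no further. So for an
active user the level of security does matter, and the negligible simulation
error usually asked for in cryptography brings all four rates back to $1$. We
determine the transition between $h(p)$ and $1$ exactly when the rates bound the
cost of every honest execution (Theorem~\ref{thm:peak}). For the expected costs
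used in~\cite{DDMP14}, we prove a lower bound at every security level and match
it on part of the range (Theorem~\ref{thm:avg}).

The idea of the converse is to let Alice raise her noise level continuously.
With no noise, Charlie obtains the XOR of Bob's string and the string she used.
With enough noise, a short transcript cannot deliver it to him. In between, a
change of $1/\sqrt n$ in the noise level looks like a typical fluctuation of
Bob's data, and security says that the outcome hardly depends on such
fluctuations. The probability of success therefore moves by $O(\delta_n)$ in
each of $O(\sqrt n)$ steps. The matching protocol spreads this movement evenly.
Charlie accepts the decoded word only if its weight is below a uniformly random
threshold, which is drawn after the users are committed to their inputs.

Wang, Ishwar, and Rane~\cite{WIR13} studied the same three users with one of them
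active. They characterized security by information theoretic conditions and gave
a protocol for Hamming distance. Active users with correlated sources also appear
in Byzantine source coding~\cite{KT08} and function computation~\cite{ASNP25},
where the aim is robust recovery rather than the simulation of a trusted party.
The communication lower bounds of~\cite{DPP16,DLN19} apply already to passive
users, and by~\cite{DDMP14} no such bound can exceed $h(p)$ here. To our
knowledge, no larger bound was known for an active user. Pushing a decoder to
the edge of failure is the reaction attack of Hall, Goldberg, and
Schneier~\cite{HGS99}, and input-dependent aborts are known in secure computation
as selective failures; see, e.g.,~\cite{MF06}. Our converse is similar in spirit
to Cleve's bound for coin tossing~\cite{Cleve86}, with noise levels in place of
rounds. A uniformly random threshold was used to match that bound
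in~\cite{MNS09}.

\section{Problem Definition and Statement of Results}\label{sec:problem}

Fix $0<p<1/2$. Let $X$ be uniform on $\{0,1\}^n$, let $Z\sim\Ber(p)^n$ be
independent of $X$, and let $Y=X\oplus Z$. We write $|x|$ for Hamming weight and
$h^{-1}$ for the inverse of $h$ on $[0,1/2]$. Logarithms are to base $2$. Put
\[
 \sigma=\sqrt{p(1-p)},\qquad \kappa=\sigma\sqrt{2/\pi}.
\]

The protocols are those of~\cite{DDMP14}. Alice (user~1) holds $X$, Bob (user~2)
holds $Y$, and Charlie (user~3) has no input. The users have independent private
randomness and talk in rounds over private pairwise links. Each message comes
from a binary prefix-free code determined by the earlier messages on the same
link. An honest execution ends with probability one. We write $M_{ij}$ for the
whole transcript between users $i$ and $j$. Charlie outputs
$\hat Z\in\{0,1\}^n\cup\{\bot\}$, where $\bot$ stands for an abort and
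$\bot\oplus y=\bot$ for all $y$.

At most one user is corrupt. It knows only its own input, if it has one, and may
follow any strategy. It may read the messages sent to it in a round before
sending its own. Honest users replace missing or ill-formed messages by default
values. The \emph{view} $V$ of the corrupt user consists of its private
randomness and the transcripts on its two links. We use the usual comparison with
a trusted party~\cite{Canetti00}, with the inputs drawn from the source.

\begin{definition}\label{def:sec}
A protocol is \emph{$\delta$-secure}, or has \emph{simulation error} at most
$\delta$, if the following hold in total variation distance.
\begin{enumerate}
\item For every strategy of Alice, $(X,Y,V,\hat Z)$ is within $\delta$ of
$(X,Y,\tilde V,\tilde X\oplus Y)$ for some pair $(\tilde V,\tilde X)$ which is
conditionally independent of $Y$ given $X$. Here
$\tilde X\in\{0,1\}^n\cup\{\bot\}$.
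\item The same holds for Bob, with $X$ and $Y$ exchanged.
\item For every strategy of Charlie, $(X,Y,V)$ is within $\delta$ of
$(X,Y,\tilde V)$ for some $\tilde V$ which is conditionally independent of
$(X,Y)$ given $Z$.
\end{enumerate}
\end{definition}

Thus Alice may replace her input or cause an abort, as long as she decides from
her own data.

An honest execution has four \emph{costs}. They are the lengths
$L_{13},L_{23},L_{12}$ of the transcripts, and
\[
 L_0=-\log P(M_{13},M_{23},M_{12}\mid X,Y).
\]
The mean of $L_0$ is $H(M_{13},M_{23},M_{12}\mid X,Y)$, the measure of randomness
in~\cite{DDMP14}. If the users' randomness consists of at most $m$ fair coins,
then $L_0\le m$.

\begin{definition}\label{def:region}
Let $0\le\lambda<\infty$. The \emph{peak rate region}
$\mathcal R_{\rm peak}(\lambda)$ consists of the quadruples
$(R_{13},R_{23},R_{12},\rho)$ for which there is a sequence of $\delta_n$-secure
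protocols with
\begin{equation}\label{eq:req}
 P(\hat Z\ne Z)\to0\ \text{ in the honest execution},\qquad
 \limsup_{n\to\infty}\sqrt n\,\delta_n\le\lambda,
\end{equation}
and with $(L_{13},L_{23},L_{12},L_0)\le n(R_{13},R_{23},R_{12},\rho)+o(n)$ in
every honest execution. The \emph{average rate region}
$\mathcal R_{\rm avg}(\lambda)$ is defined in the same way, with the bound
imposed only on the expected costs.
\end{definition}

Let $q_\lambda=\min\{p+\kappa/\lambda,\,1/2\}$, with $q_0=1/2$. Our main result
is the peak rate region at every security level.

\begin{theorem}\label{thm:peak}
For $0<p<1/2$ and $0\le\lambda<\infty$,
\[
 \mathcal R_{\rm peak}(\lambda)=\{(R_{13},R_{23},R_{12},\rho):
 \min(R_{13},R_{23},R_{12},\rho)\ge h(q_\lambda)\}.
\]
\end{theorem}

\begin{theorem}\label{thm:avg}
For $0<p<1/2$ and $0\le\lambda<\infty$, every quadruple in
$\mathcal R_{\rm avg}(\lambda)$ satisfies
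\begin{equation}\label{eq:avg}
 \min(R_{13},R_{23},R_{12},\rho)\ \ge\
 1-\frac{\lambda}{\kappa}\int_p^{q_\lambda}\bigl(1-h(q)\bigr)\,dq .
\end{equation}
If $\lambda=0$ or $\lambda\ge\lambda_0:=\kappa/(p(1-2p))$, then
$\mathcal R_{\rm avg}(\lambda)$ is exactly the set of quadruples
satisfying~\eqref{eq:avg}. In particular, vanishing error and
$\delta_n=o(1/\sqrt n)$ force all four average rates to be at least $1$.
\end{theorem}

\noindent{\em Remark 1:} Solving for $\lambda$ in Theorem~\ref{thm:peak} shows
that if the smallest peak rate is $R\in(h(p),1)$, then the best simulation error
of protocols with vanishing error is
\[
 \delta_n=\frac{1+o(1)}{h^{-1}(R)-p}\sqrt{\frac{2p(1-p)}{\pi n}} .
\]
(The converse holds along every subsequence of block lengths.) For $p=0.11$,
where $h(p)\approx0.5$, and $R=0.75$, this is about $2.4/\sqrt n$. At $R=1$ the
simulation error can be zero.

\noindent{\em Remark 2:} Our protocols keep the perfect passive privacy
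of~\cite{DDMP14}. Both theorems also hold if aborts are forbidden. Charlie then
outputs a fresh uniform string in place of $\bot$, which corresponds to a fresh
uniform $\tilde X$. The transcripts, and hence the four costs, do not change.

\medskip
Both proofs use the mean central limit theorem~\cite{Goldstein10}: a sum of
independent centered variables with total variance $1$ can be coupled with a
standard normal variable $\xi$ so that their expected distance is at most the sum
of the third absolute moments. For $e\in\{0,1\}^n$, let
\[
 \mu(e)=\Ex|e\oplus Z|=pn+(1-2p)|e|,\qquad
 \zeta_e=\frac{|e\oplus Z|-\mu(e)}{\sigma\sqrt n}.
\]
Each bit of $e\oplus Z$ has variance $\sigma^2$, whatever $e$ is. So for every
$e$ there is a coupling with
\begin{equation}\label{eq:clt}
 \Ex|\zeta_e-\xi|\le\frac1{\sigma\sqrt n}.
\end{equation}
Note that $\kappa=\sigma\,\Ex|\xi|$.

\section{Proof of Achievability}\label{sec:ach}

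The building block is the masked transmission of~\cite{DDMP14}. Let $\Gamma$ be a
binary matrix with $n$ columns.

\smallskip
\noindent\textsc{Add}$(\Gamma)$: Alice draws a fresh uniform pad $K$, sends it to
Bob, and sends $A=K\oplus\Gamma X$ to Charlie. Bob sends $B=K\oplus\Gamma Y$ to
Charlie. Charlie records the equation $\Gamma z=A\oplus B$ in the unknown $z$.
\smallskip

With $\Gamma$ the identity, this computes $Z$ with all four costs equal to $n$.
It is $0$-secure. A corrupt Alice receives nothing, and we take
$\tilde X=A\oplus K$. A corrupt Bob receives only $K$, and we take
$\tilde Y=B\oplus K$. Charlie receives $(A,A\oplus Z)$, with $A$ uniform and
independent of the inputs. This settles Theorem~\ref{thm:peak} when
$q_\lambda=1/2$, and Theorem~\ref{thm:avg} when $\lambda=0$.

From now on let $q=p+\kappa/\lambda<1/2$ and $b=(q-p)/(1-2p)$. Then $b<1/2$ and
$q-b=p(1-2b)>0$. Every $\lambda\ge\lambda_0$ falls in this case and has $b\le p$.

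We use list decoding followed by a short hash, as
in~\cite{Guruswami03,Langberg04}. Let $\mathcal B_t=\{z:|z|\le t\}$,
$k=\lceil\sqrt{2n}\,\rceil$, and $m_t=\lceil\log|\mathcal B_t|\rceil+k$. The
following lemma is proved in the Appendix.

\begin{lemma}\label{lem:code}
For $n\ge2$ there is a binary $m_n\times n$ matrix whose first $m_t$ rows,
denoted $\Lambda_t$, satisfy $|\{z\in\mathcal B_t:\Lambda_tz=s\}|<2^k$ for all
$0\le t\le n$ and all $s$.
\end{lemma}

For the hash, cut $x$ into pieces $x^{(0)},x^{(1)},\dots$ of $4k$ bits, padding
the last with zeros. For a seed $\tau\in\mathbb F_{2^{4k}}$, let
$\Gamma_\tau x=\sum_jx^{(j)}\tau^j$. This map is linear over $\mathbb F_2$. For
$x\ne x'$ and uniform $\tau$, counting roots gives
\begin{equation}\label{eq:hash}
 P(\Gamma_\tau x=\Gamma_\tau x')\le n2^{-4k}.
\end{equation}

\noindent\textsc{Check}: Alice and Bob each draw a fresh uniform seed and send it
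to the other. Each reports both seeds to Charlie. They then run
\textsc{Add}$(\Gamma_\tau)$ for each of the two seeds $\tau$.
\smallskip

Let $t_0=\lceil bn+n^{2/3}\rceil$, and let $\mathcal T$ be the set of integers in
$[pn+n^{2/3},\,qn]$. Take $n$ large enough that $t_0\le qn$ and
$\mathcal T\ne\emptyset$. In the protocol below, each operation ends before the
next begins.
\begin{enumerate}
\item Run \textsc{Add}$(\Lambda_{t_0})$, and then \textsc{Check}.
\item Charlie draws $\Theta$ uniformly from $\mathcal T$ and sends it to Alice.
She passes it to Bob, who passes it back to Charlie. Let $t_1=\max(t_0,\Theta)$.
\item Run \textsc{Add} on the rows of $\Lambda_{t_1}$ after the first $m_{t_0}$,
and then \textsc{Check}.
\item Charlie outputs $\bot$ if $\Theta$ came back changed or if the reports in
some \textsc{Check} differ. Otherwise, if exactly one $z\in\mathcal B_\Theta$
satisfies all his equations, he outputs it. If not, he outputs $\bot$.
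\end{enumerate}

{\em Costs and correctness.} The lengths in step~3 are determined by $\Theta$,
which has crossed every link. Each of the four costs is
$m_{t_1}+O(\sqrt n)\le nh(t_1/n)+O(\sqrt n)$. Since $t_1\le qn$, the peak rates
are at most $h(q)$. If $b\le p$, then $t_1=\Theta$, and the average rates are at
most $\frac1{q-p}\int_p^qh$, which is the right side of~\eqref{eq:avg}. In an
honest execution $Z$ satisfies all the equations, and $|Z|\le\Theta$ except with
probability $\exp(-2n^{1/3})$, by Hoeffding's inequality. By Lemma~\ref{lem:code}
and~\eqref{eq:hash}, another word of $\mathcal B_\Theta$ satisfies all the
equations with probability at most $n2^{-3k}$. So the error vanishes.

{\em Corrupt Charlie.} His only influence is the choice of $\Theta$, and Alice
and Bob use the same value of it. Apart from $\Theta$ and the seeds, he receives
pairs $(A,A\oplus\Gamma Z)$ in which $A$ is uniform and independent of the inputs
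and of his earlier view. His view can therefore be generated exactly from $Z$.

{\em Corrupt Alice.} She receives only Bob's seeds and $\Theta$. Hence
\begin{equation}\label{eq:indep}
 Z\text{ is independent of }(X,V).
\end{equation}
It suffices to find a function $\tilde X$ of $(X,V)$ for which
$P(\hat Z\ne\tilde X\oplus Y)$ is small, and to take $\tilde V=V$.

Her view determines whether the consistency tests at the start of step~4 pass. If
they do, Bob and Charlie use the same matrices. Under the substitution
$z=e\oplus Z$, the equation from a call of \textsc{Add}$(\Gamma)$ becomes
\begin{equation}\label{eq:e}
 \Gamma e=A\oplus K\oplus\Gamma X,
\end{equation}
where $A$ and $K$ are the strings she actually sent. Let $\mathcal S$ be the set
of $e$ satisfying all these equations, with $\mathcal S=\emptyset$ if a
consistency test fails. Then $\mathcal S$ is a function of $(X,V)$, and Charlie's
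candidates are the words $e\oplus Z\in\mathcal B_\Theta$ with $e\in\mathcal S$.

We first show that only one member of $\mathcal S$ matters. Let
$\psi(e)=P(|e\oplus Z|\le\Theta\mid\Theta)$. Let $\mathcal C\supseteq\mathcal S$
be the set of solutions of~\eqref{eq:e} for the rows of $\Lambda_{t_1}$ alone,
with $\mathcal C=\emptyset$ if $\Theta$ was changed. For each value of $Z$,
Lemma~\ref{lem:code} leaves fewer than $2^k$ words $e\in\mathcal C$ with
$e\oplus Z\in\mathcal B_\Theta$. So $\sum_{e\in\mathcal C}\psi(e)\le2^k$. If
$\mathcal S\neq\emptyset$, let $e^*$ maximize $\psi$ on $\mathcal S$ and put
$\nu=\sum_{e\in\mathcal S\setminus\{e^*\}}\psi(e)$. Otherwise put $\nu=0$. For
each $e\in\mathcal S$, the other members of $\mathcal S$ have total $\psi$-mass
at least $\nu$. With $\tau'$ denoting Bob's second seed, this gives
\[
 \nu^2\le\sum_{e\in\mathcal S}\ \sum_{e'\in\mathcal S\setminus\{e\}}\psi(e)\psi(e')
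 \le\sum_{e\in\mathcal C}\ \sum_{e'\in\mathcal C\setminus\{e\}}
 \psi(e)\psi(e')\,1[\Gamma_{\tau'}e=\Gamma_{\tau'}e'].
\]
Both $\mathcal C$ and $\psi$ are fixed before $\tau'$ is drawn,
so~\eqref{eq:hash} yields $\Ex\nu^2\le n2^{-2k}$. By~\eqref{eq:indep}, a member
of $\mathcal S$ other than $e^*$ gives a candidate with probability at most
$\Ex\nu\le\sqrt n\,2^{-k}$. Outside this event,
\[
 \hat Z=\begin{cases}(X\oplus e^*)\oplus Y&\text{if }\mathcal S\ne\emptyset
 \text{ and }|e^*\oplus Z|\le\Theta,\\ \bot&\text{otherwise.}\end{cases}
\]
Accordingly, let $\tilde X=X\oplus e^*$ if $\mathcal S\ne\emptyset$ and
$\mu(e^*)\le\Theta$, and let $\tilde X=\bot$ otherwise. Say that $\Theta$
\emph{splits} $e$ if exactly one of $|e\oplus Z|$ and $\mu(e)$ is at most
$\Theta$. It remains to bound the probability that $\Theta$ splits $e^*$.

If $|e^*|>t_0$, then $\mu(e^*)\ge\Theta+(1-2p)n^{2/3}$. By~\eqref{eq:indep} and
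Hoeffding's inequality, this case contributes at most $\exp(-2(1-2p)^2n^{1/3})$.

If $|e^*|\le t_0$, we show that Alice was committed to $e^*$ before she saw
$\Theta$. Fewer than $2^k$ words $e\in\mathcal B_{t_0}$ satisfy~\eqref{eq:e} for
$\Lambda_{t_0}$, and they are fixed before Bob draws his first seed $\tau$. Except
with probability $n2^{-2k}$, the map $\Gamma_\tau$ is injective on them. Let $e_0$
be the lexicographically first of them which satisfies~\eqref{eq:e} for
$\Gamma_\tau$, or $0$ if there is none. When injectivity holds, $|e^*|\le t_0$
implies $e^*=e_0$. Since $e_0$ is determined at the end of step~1, the variables
$e_0$, $\Theta$, and $Z$ are independent. By~\eqref{eq:clt},
\[
 P(\Theta\text{ splits }e_0)\le
 \frac{1+\sigma\sqrt n\,\max_e\Ex|\zeta_e|}{|\mathcal T|}
 \le\frac{\kappa\sqrt n+2}{(q-p)n-O(n^{2/3})}=\frac{\lambda+o(1)}{\sqrt n}.
\]
The other three contributions are $o(1/\sqrt n)$, and none of the bounds depends
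on her strategy.

{\em Corrupt Bob.} He receives only pads, Alice's seeds, and $\Theta$, so $Z$ is
independent of $(Y,V)$. Equation~\eqref{eq:e} becomes
$\Gamma e=B\oplus K\oplus\Gamma Y$, and the same argument applies with Alice's
seeds in place of Bob's. This proves achievability in both theorems.

\section{Proof of Converse}\label{sec:converse}

We need two lemmas about noise. In both, $E\sim\Ber(a)^n$ is independent of $Z$.
The first says that a function of $E\oplus Z$ which hardly depends on $Z$ has a
mean which changes slowly with $a$. It is the source of the constant $\kappa$.
For $G:\{0,1\}^n\to[0,1]$, define
\[
 g_G(a)=\Ex\,G(E\oplus Z),\qquad
 d_G(a)=\Ex_E\Bigl[\min_{c\in\mathbb R}\Ex_Z|G(E\oplus Z)-c|\Bigr].
\]

\begin{lemma}\label{lem:drift}
For every $\kappa'\in(0,\kappa)$ there is a constant $C=C(p,\kappa')$ such that,
for all $n$, all $G$, and all $b\in[0,1/2]$,
\[
 \kappa'\,|g_G(0)-g_G(b)|\le\bigl((1-2p)\sqrt n+C\bigr)\int_0^bd_G(a)\,da
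 +C\bigl(d_G(0)+d_G(b)\bigr).
\]
\end{lemma}

\begin{proof}
We combine the Margulis--Russo formula with a level-one Fourier bound;
see~\cite{ODonnell14} for these tools. All constants depend only on $p$ and
$\kappa'$. Write $\langle v\rangle=\min(v,1-v)$.

First let $G$ take values in $\{0,1\}$, and put $f(e)=\Ex\,G(e\oplus Z)$. Then
$g_G(a)=\Ex f(E)$ and $d_G(a)=\Ex\langle f(E)\rangle$. Let $\partial_if(e)$ be the
value of $f$ with $e_i$ set to $1$, minus its value with $e_i$ set to $0$. Fix
$e$, and let $\chi_i$ be the bit $e_i\oplus Z_i$, centered and divided by
$\sigma$. Conditioning on this bit gives
\[
 \partial_if(e)=\frac{1-2p}{\sigma}\,\Ex[G(e\oplus Z)\chi_i].
\]
The $\chi_i$ are centered and orthonormal, so by Bessel's inequality
\begin{equation}\label{eq:bessel}
 \sum_i(\partial_if(e))^2\le\sigma^{-2}f(e)(1-f(e))\le\sigma^{-2}\langle f(e)\rangle .
\end{equation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution
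function, and let $J=\varphi\circ\Phi^{-1}$, with $J(0)=J(1)=0$. The integral of
$\xi$ over an event of probability $v$ is at most $J(v)$ in absolute value,
because a tail event is extremal. Since $\sum_i\chi_i=\sqrt n\,\zeta_e$, the
coupling~\eqref{eq:clt} gives
\begin{equation}\label{eq:level1}
 \Bigl|\sum_i\partial_if(e)\Bigr|\le
 \frac{1-2p}{\sigma}\Bigl(\sqrt n\,J(f(e))+\frac1\sigma\Bigr).
\end{equation}

We now change variables so as to replace $J(f)$ by $\langle f\rangle$.
Substituting $v=\Phi(x)$,
\[
 \int_0^1\frac{\sigma\langle v\rangle}{J(v)}\,dv
 =\sigma\int_{\mathbb R}\langle\Phi(x)\rangle\,dx=\sigma\,\Ex|\xi|=\kappa .
\]
Hence there is a smooth function $\Psi$ on $[0,1]$ with $\Psi(0)=0$ and
$\Psi(1)=\kappa'$, whose derivative vanishes near $0$ and $1$ and satisfies
$0\le\Psi'(v)\le\sigma\langle v\rangle/J(v)$. In particular,
\begin{equation}\label{eq:Psi}
 \Psi'(v)=O(\langle v\rangle),\qquad|\Psi(v)-\kappa'v|=O(\langle v\rangle).
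\end{equation}
The point $e$ is one of the two points defining $\partial_if(e)$. So Taylor's
theorem gives
$\partial_i(\Psi\circ f)(e)=\Psi'(f(e))\,\partial_if(e)+O((\partial_if(e))^2)$.
Summing over $i$ and using~\eqref{eq:bessel}--\eqref{eq:Psi},
\[
 \Bigl|\sum_i\partial_i(\Psi\circ f)(e)\Bigr|
 \le\bigl((1-2p)\sqrt n+O(1)\bigr)\langle f(e)\rangle .
\]
Differentiating the product measure gives
$\frac{d}{da}\Ex\,\Psi(f(E))=\Ex\sum_i\partial_i(\Psi\circ f)(E)$. Integrate this
over $[0,b]$. At the two endpoints, \eqref{eq:Psi} gives
$\Ex\,\Psi(f(E))=\kappa'g_G(a)+O(d_G(a))$. The lemma follows for
$\{0,1\}$-valued $G$.

For general $G$, let $G^{(v)}=1[G>v]$, so that $g_G=\int_0^1g_{G^{(v)}}\,dv$. For
every real $c$ we have $|G-c|\ge\int_0^1|G^{(v)}-1[c>v]|\,dv$, and therefore
$d_G\ge\int_0^1d_{G^{(v)}}\,dv$. Integrating the inequality for $G^{(v)}$ over
$v$ completes the proof.
\end{proof}

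The second lemma is an $\ell_1$ form of the tensorization of maximal
correlation~\cite{Witsenhausen75}. It is proved in the Appendix.

\begin{lemma}\label{lem:l1}
For every $a\in[0,1]$ and all maps $F,F':\{0,1\}^n\to\ell_1$,
\[
 \Ex\|F(E\oplus Z)-\Ex F(E\oplus Z)\|_1\le
 \frac1{2\sigma^2}\,\Ex\|F(E\oplus Z)-F'(E)\|_1 .
\]
\end{lemma}

Now take any sequence of $\delta_n$-secure protocols satisfying~\eqref{eq:req}.
Fix $q\in(p,1/2)$ and let $b=(q-p)/(1-2p)$. We will show that each of the four
costs $L$ satisfies
\begin{equation}\label{eq:tail}
 \limsup_{n\to\infty}P(L\le nr)\le\frac{\lambda(q-p)}{\kappa}
 \qquad\text{for all }0\le r<h(q).
\end{equation}

{\em The attacks.} Let $T=(M_{12},M_{13})$ and $\hat X=\hat Z\oplus Y$. Let
$W(t,\hat x|u,y)$ be the law of $(T,\hat X)$ when the protocol is followed on
inputs $(u,y)$. The source has full support, so this execution ends with
probability one for every $(u,y)$. The event $T=t$ is the intersection of a
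condition on Alice's input and randomness with a condition on $y$ and the
randomness of the other two users. On this event, $\hat X$ is determined by $t$,
$y$, and the randomness of those two users. Hence, for some kernel $D$,
\begin{equation}\label{eq:cut}
 W(t,\hat x|u,y)=W(t|u,y)\,D(\hat x|t,y).
\end{equation}

For $a\in[0,b]$, let Alice draw $E\sim\Ber(a)^n$ and follow the protocol with
input $U=X\oplus E$. Write $P_a$ and $\Ex_a$ for this experiment; $P_0$ is the
honest execution. The variables $U,E,Z$ are independent, $U$ is uniform, and
$Y=U\oplus E\oplus Z$. By Definition~\ref{def:sec}, the law of
$(X,Y,E,T,\hat X)$ is within $\delta_n$ of $P(x,y)S_a(e,t,\hat x|x)$ for some
kernel $S_a$. For $e$ of positive probability, put
$s_a(t,\hat x|u,e)=S_a(e,t,\hat x|u\oplus e)/P_a(E=e)$. Then
\begin{equation}\label{eq:sim}
 \Ex_a\sum_{t,\hat x}\bigl|W(t,\hat x|U,Y)-s_a(t,\hat x|U,E)\bigr|\le2\delta_n .
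\end{equation}
We will not need $s_a$ to be normalized.

{\em Few inputs can be recovered through heavy noise.} Under $P_b$, the string
$N=E\oplus Z$ has law $\Ber(q)^n$. With $N$ so distributed, define the list
\[
 \mathcal L(t)=\{u:\ \Ex\,D(u|t,u\oplus N)\ge1/n\}.
\]
We bound its size as in the strong converse for the binary symmetric channel. For
large $n$ we have $P(|N|<qn-n^{2/3})\le1/(2n)$, and each remaining value of $N$
has probability at most $2^{-nh(q)+O(n^{2/3})}$. So every $u\in\mathcal L(t)$ has
$\sum_yD(u|t,y)\ge2^{nh(q)-O(n^{2/3})}$. Since $\sum_{u,y}D(u|t,y)\le2^n$, we get,
uniformly in $t$,
\begin{equation}\label{eq:list}
 |\mathcal L(t)|\le2^{n(1-h(q))+O(n^{2/3})}.
\end{equation}

Consider the event
\[
 \mathcal A=\{\hat X=U,\ U\notin\mathcal L(T)\}.
\]
We claim that it is unlikely under $P_b$. Let
$\bar W(t|u)=\Ex\,W(t|u,u\oplus N)$. For each $u$, apply Lemma~\ref{lem:l1} to
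$F(z)=(W(t|u,u\oplus z))_t$ and $F'(e)=(\sum_{\hat x}s_b(t,\hat x|u,e))_t$.
Averaging over $u$ and using~\eqref{eq:sim} gives
$\Ex_b\sum_t|W(t|U,Y)-\bar W(t|U)|\le\delta_n/\sigma^2$. By~\eqref{eq:cut} and the
definition of the lists,
\begin{equation}\label{eq:far}
 P_b(\mathcal A)\le\frac{\delta_n}{\sigma^2}
 +\Ex_b\sum_{t:\,U\notin\mathcal L(t)}\bar W(t|U)\,D(U|t,U\oplus N)
 \le\frac{\delta_n}{\sigma^2}+\frac1n .
\end{equation}

{\em Back to the honest execution.} The lists do not depend on $a$. So
$P_a(\mathcal A)=\Ex_U\,g_{G_U}(a)$ for all $a$, where
\[
 G_u(z)=\sum_{t:\,u\notin\mathcal L(t)}W(t,u|u,u\oplus z).
\]
Split the sum in~\eqref{eq:sim} into the pairs $(t,\hat x)$ for which
$\mathcal A$ holds and the rest. Let $c_1$ and $c_2$ be the $s_a$-masses of the
two parts; they are functions of $(U,E)$. The triangle inequality gives
\[
 \Ex_a|G_U(E\oplus Z)-c_1|+\Ex_a|G_U(E\oplus Z)-(1-c_2)|\le2\delta_n .
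\]
Each term on the left is at least $\Ex_U\,d_{G_U}(a)$. Hence
$\Ex_U\,d_{G_U}(a)\le\delta_n$ for all $a\in[0,b]$. Averaging
Lemma~\ref{lem:drift} over $U$, and recalling that $(1-2p)b=q-p$, we obtain
\[
 \kappa'\bigl(P_0(\mathcal A)-P_b(\mathcal A)\bigr)\le(q-p)\sqrt n\,\delta_n+3C\delta_n .
\]
Under $P_0$ we have $U=X$, and $\hat X=X$ with probability tending to one.
Use~\eqref{eq:far}, let $n\to\infty$, and then let $\kappa'\uparrow\kappa$. This
gives
\begin{equation}\label{eq:honest}
 \limsup_{n\to\infty}P_0\bigl(X\notin\mathcal L(M_{12},M_{13})\bigr)
 \le\frac{\lambda(q-p)}{\kappa}.
\end{equation}
The rest of the proof concerns only the honest execution.

{\em Neither of Alice's links alone reveals anything about $X$.} Apply
Definition~\ref{def:sec} to the honest strategies. As $X$ is independent of $Z$,
the condition for Charlie puts $(X,M_{13})$ within $\delta_n$ of a product law
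with uniform first factor. Next let $W_{12}(x,y)$ be the law of $M_{12}$ on inputs
$(x,y)$. The conditions for Alice and Bob give laws $F(x)$ and $F'(y)$ with
\[
 \Ex\|W_{12}(X,Y)-F(X)\|_1\le2\delta_n,\qquad
 \Ex\|W_{12}(X,Y)-F'(Y)\|_1\le2\delta_n .
\]
Apply Lemma~\ref{lem:l1} with $a=1/2$ and with $Y$ in the role of $E$. It gives
$\Ex\|F(X)-\bar F\|_1\le2\delta_n/\sigma^2$, where $\bar F=\Ex F(X)$. Therefore
\begin{equation}\label{eq:m12}
 (X,Y,M_{12})\text{ is within }O(\delta_n)\text{ of }P_{XY}\times\bar F .
\end{equation}

{\em The four costs.} Let $r<h(q)$, and let $\mathcal M_n$ be any sets with
$|\mathcal M_n|\le2^{nr+1}$. If $M_{12}\in\mathcal M_n$ and
$X\in\mathcal L(M_{12},M_{13})$, then $X$ lies in
$\bigcup_{m\in\mathcal M_n}\mathcal L(m,M_{13})$. This set is determined by
$M_{13}$, and by~\eqref{eq:list} it is an exponentially small fraction of
$\{0,1\}^n$. Since $X$ is uniform and nearly independent of $M_{13}$, this event
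has vanishing probability. With~\eqref{eq:honest}, we conclude that
\begin{equation}\label{eq:sets}
 \limsup_{n\to\infty}P(M_{12}\in\mathcal M_n)\le\frac{\lambda(q-p)}{\kappa}.
\end{equation}
The same holds for $M_{13}$, by exchanging the two links and
using~\eqref{eq:m12}.

By the prefix-free convention, the transcript on a link can be parsed from the
concatenation of its messages. So at most $2^{nr+1}$ transcripts have length at
most $nr$. This proves~\eqref{eq:tail} for $L_{12}$ and $L_{13}$. Exchanging Alice
and Bob throughout proves it for $L_{23}$.

If $L_0\le nr$, then $M_{12}\in\mathcal M(X,Y)$, where
$\mathcal M(x,y)=\{m:P(M_{12}=m|x,y)\ge2^{-nr}\}$. Each of these sets has at most
$2^{nr}$ elements. Let $\mathcal M_n$ be one of largest $\bar F$-measure.
Using~\eqref{eq:m12} twice,
\[
 P(L_0\le nr)\le\bar F(\mathcal M_n)+O(\delta_n)\le P(M_{12}\in\mathcal M_n)+O(\delta_n).
\]
So~\eqref{eq:sets} proves~\eqref{eq:tail} for $L_0$ as well.

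{\em The rates.} Suppose a cost $L$ has peak rate $R<h(q_\lambda)$. Choose
$q\in(p,q_\lambda)$ and $r$ with $R<r<h(q)$. Then the left side
of~\eqref{eq:tail} is $1$ and the right side is less than $1$. This contradiction
proves the converse of Theorem~\ref{thm:peak}.

For Theorem~\ref{thm:avg}, fix $r\in[0,1)$ and let $q$ decrease to
$\max(p,h^{-1}(r))$ in~\eqref{eq:tail}. If $\lambda=0$, we get $P(L>nr)\to1$, and
so $\liminf\Ex L/n\ge1$. If $\lambda>0$, let $Q$ be uniform on
$[p,p+\kappa/\lambda]$ and let $R^*=h(\min(Q,1/2))$. We get
$\liminf P(L>nr)\ge P(R^*>r)$. By Fatou's lemma,
\[
 \liminf_{n\to\infty}\frac{\Ex L}{n}\ge\int_0^1P(R^*>r)\,dr=\Ex R^*
 =1-\frac\lambda\kappa\int_p^{q_\lambda}(1-h(q))\,dq .
\]
This proves~\eqref{eq:avg}.

\smallskip
\noindent{\em Remark:} The only deviation used in the converse is the addition of
i.i.d.\ noise to an input before the protocol starts, and Charlie was taken to be
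passive. Theorem~\ref{thm:peak} thus shows that, in peak rate, resisting this one
attack costs as much as resisting all attacks.

\noindent{\em Remark:} We have not determined $\mathcal R_{\rm avg}(\lambda)$ for
$0<\lambda<\lambda_0$. In that range the commitment in step~1 of our protocol
costs more than the smallest thresholds call for, and the protocol no longer
meets~\eqref{eq:avg}.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:code}]
This is the argument of Zyablov and Pinsker~\cite{ZP81}. Choose the matrix
uniformly at random. If $2^k$ words of $\mathcal B_t$ have the same image under
$\Lambda_t$, then they include words $z_0,\dots,z_k$ whose $k$ differences
$z_j\oplus z_0$, $1\le j\le k$, are linearly independent. For a fixed tuple with
independent differences, all the images agree with probability $2^{-km_t}$. So
the property fails at $t$ with probability at most
$|\mathcal B_t|^{k+1}2^{-km_t}\le2^{n-k^2}\le2^{-n}$. The sum over $t$ is at most
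$(n+1)2^{-n}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:l1}]
Let $N=E\oplus Z$ and $N'=E\oplus Z'$, where $Z'$ is a fresh copy of $Z$. Let
$N''$ be an independent copy of $N$. The pairs $(N_i,N_i')$ are i.i.d., with
correlation coefficient
$\theta=1-\sigma^2/\mathrm{Var}(N_1)\in[0,1-4\sigma^2]$. Expand a real function
$\phi$ in the orthonormal basis formed by products of standardized bits. Then
\[
 \mathrm{Cov}(\phi(N),\phi(N'))=\sum_{I\ne\emptyset}\theta^{|I|}\hat\phi(I)^2
 \le(1-4\sigma^2)\,\mathrm{Var}\,\phi(N).
\]
Equivalently, $\Ex(\phi(N)-\phi(N'))^2\ge4\sigma^2\,\Ex(\phi(N)-\phi(N''))^2$.
Apply this to $\phi=1[F_j>v]$, where $F_j$ is a coordinate of $F$. Integrating
over $v\in\mathbb R$, summing over $j$, and using Jensen's inequality gives
\[
 \Ex\|F(N)-F(N')\|_1\ge4\sigma^2\,\Ex\|F(N)-F(N'')\|_1
 \ge4\sigma^2\,\Ex\|F(N)-\Ex F(N)\|_1 .
\]
By the triangle inequality, the left side is at most $2\,\Ex\|F(N)-F'(E)\|_1$.
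\end{proof}

\end{document}
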